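\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Hardness of Polyhedral Descriptions via Two Copies of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polyhedral description explains a clustering by enclosing each cluster in a polyhedron that keeps the other clusters out. Lawless and G\"unl\"uk introduced this model, and their main theorem states that minimizing either the complexity of the description or the number of features it uses is NP-hard. We give a short proof of this theorem. The data points are the edges of two disjoint copies of a graph, and each copy is a cluster. If the graph has vertex cover number $\tau$, then the best description uses exactly $2\tau$ features and has complexity exactly $4\tau$. The original reduction builds three kinds of points from a Boolean formula and describes a single cluster. Ours has one kind of point and describes all the clusters. It also extends to every fixed limit on the number and size of the coefficients in a half-space.
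\end{abstract}

\section{Introduction}

A clustering is easier to act on when each cluster comes with a short list of conditions that its members satisfy and other points do not. Lawless and G\"unl\"uk \cite{LG} take these conditions to be linear inequalities, so that each cluster is explained by a polyhedron. They score an explanation by its \emph{complexity}, which counts inequalities and nonzero coefficients, or by its \emph{sparsity}, which counts distinct features. Their Theorem 2.1 says that both scores are NP-hard to minimize, which motivates their use of integer programming.

This paper gives a simpler proof of that theorem. Write each edge of a graph as its $0/1$ incidence vector. A polyhedron that contains the origin can exclude an edge only by testing one of its endpoints, so excluding every edge requires a vertex cover. To get a clustering, we set the graph against a second copy of itself. On the features of either copy, all points of the other copy sit at the origin. Each cluster therefore poses the same covering problem to the other, and one argument handles both clusters and both scores.

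\subsection{Related Work}

The closest hardness results fall into two groups: those where \emph{one class} must be described, and those where \emph{every class} must be.

In the first group, Haussler \cite{Haussler} reduces Set Cover to finding a shortest conjunction consistent with labelled examples. Up to complementing the features, his examples are the origin and the incidence vectors of a set system. Davies and Russell \cite{DR} prove the related result that finding a smallest sufficient feature set is NP-hard. The covering idea in our proof comes from this line of work. The proof of Lawless and G\"unl\"uk (we refer throughout to the arXiv version of October 2022) also belongs here. From a 3-SAT formula they build the origin, a point per variable and a point per clause, together with a list of candidate half-spaces. A counting argument then turns a cheap description of the origin into a satisfying assignment. They regard the passage from one cluster to all clusters as clear. It does need an argument, because the remaining points of their instance cannot be described as a second cluster (Appendix \ref{app:example}). We know of no other proof of their theorem.

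In the second group, Davidson et al.\ \cite{Davidson} reduce 3-SAT to describing two clusters by disjoint sets of tags. Nearer to our setting, Stein and Andres \cite{SA} use Haussler's data to show that jointly minimizing two disjunctive normal forms, one per class, is NP-hard. Both models allow a class to be described by a disjunction of conditions, whereas a polyhedron is a conjunction.

Covering problems also appear in work where the clusters are not given in advance. Awasthi et al.\ \cite{Awasthi} encode edges as incidence vectors to prove hardness for $k$-means. Laber \cite{Laber} uses the same encoding for clustering by decision trees, turning a vertex cover into axis-parallel cuts as we do, and Bandyapadhyay et al.\ \cite{Band} reduce from Hitting Set. Lawless et al.\ \cite{LDGW} use Vertex Cover for a pricing problem in rule learning. We therefore claim no novelty for the encoding or for the choice of starting problem. What we add is the use of two copies, which makes the encoding work when every cluster needs its own polyhedron.

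\subsection{Main Contributions}

\begin{itemize}
\item We prove the hardness theorem of \cite{LG} by computing both optimal values of one symmetric instance. The proof needs no variable or clause gadgets, no prescribed list of half-spaces, and no separate passage from one cluster to all of them.
\item We show that the same idea gives hardness for every fixed number $K\ge2$ of clusters, every fixed error budget, and every fixed limit on the coefficients.
\end{itemize}

Section \ref{sec:form} defines the problem and states the theorem. Section \ref{sec:general} states the extension. The Appendix contains an example and the proofs.

\section{Problem Formulation}\label{sec:form}

We use the definitions of \cite{LG}. An instance of the Polyhedral Description Problem (PDP) consists of data points in $\mathbb{R}^m$ partitioned into clusters $C_1,\dots,C_K$, an error budget $\alpha\ge0$, and integers $W,\beta\ge1$. A \emph{candidate half-space} is a set $\{x: w^Tx\le b\}$ with
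$$
w\in\mathbb{Z}^m,\qquad \|w\|_\infty\le W,\qquad \|w\|_0\le\beta,\qquad b\in\mathbb{R},
$$
where $\|w\|_0$ counts the nonzero entries of $w$. It \emph{uses} feature $d$ if $w_d\ne0$, and its \emph{complexity} is $\|w\|_0+1$. When $\beta=1$ the candidates are axis-parallel.

A \emph{description} assigns to each cluster $C_k$ a finite set of candidate half-spaces, whose intersection is denoted by $P_k$. A point of $C_k$ is \emph{correctly explained} if it lies in $P_k$ and in no other $P_j$. The description is \emph{feasible} if all but at most $\alpha$ data points are correctly explained. As in \cite{LG}, the polyhedra may overlap where there are no data.

The \emph{complexity} of a description is the sum, over all clusters, of the complexities of their half-spaces. Its \emph{sparsity} is the number of features used by at least one half-space. The Low-Complexity PDP (LC-PDP) asks whether some feasible description has complexity at most a given bound. The Sparse PDP (Sp-PDP) asks the same for sparsity.

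\begin{theorem}\label{thm:main}
LC-PDP and Sp-PDP are NP-hard. This holds even for two clusters of $0/1$ points with $\alpha=0$ and $W=\beta=1$.
\end{theorem}

The first sentence is Theorem 2.1 of \cite{LG}. The proof is in Appendix \ref{app:main}. Its only outside ingredient is the NP-hardness of Vertex Cover \cite{Karp}: given a graph $G$ and an integer $t$, it is NP-hard to decide whether $\tau(G)\le t$. Here $\tau(G)$ is the least size of a \emph{cover}, that is, a set of vertices meeting every edge. A remark after the proof shows how to start from 3-SAT instead.

\section{Hardness for All Fixed Parameters}\label{sec:general}

Half-spaces with several features are also used in practice. For example, the experiments in \cite{LG} include $W=10$ and $\beta=3$. Hardness for axis-parallel half-spaces does not by itself imply hardness for such a setting, since more candidates may allow cheaper descriptions. In our construction they help only by packing up to $\beta$ vertices of a cover into one inequality. This gives the following extension, which is not needed for Theorem \ref{thm:main}. As in \cite{LG}, distinct data points may have equal coordinates; we use this only when $\alpha>0$.

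\begin{theorem}\label{thm:general}
For all fixed integers $K\ge2$, $\alpha\ge0$ and $W,\beta\ge1$, LC-PDP and Sp-PDP are NP-hard on $0/1$ data.
\end{theorem}

\section{Conclusion}

Two copies of a graph form a clustering whose optimal sparsity and complexity each determine the vertex cover number. This accounts for the hardness of both variants of the PDP at once. The instances are easy to describe without error, so their difficulty comes entirely from asking for a short description. Like the original reduction, ours lets the number of features grow and says nothing about data of fixed dimension.

\begin{thebibliography}{10}

\bibitem{Awasthi}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop.
The hardness of approximation of Euclidean $k$-means.
In \emph{Symposium on Computational Geometry}, 2015.

\bibitem{Band}
S.~Bandyapadhyay, F.~V. Fomin, P.~A. Golovach, W.~Lochet, N.~Purohit, and K.~Simonov.
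How to find a good explanation for clustering?
arXiv:2112.06580, 2021.

\bibitem{Davidson}
I.~Davidson, A.~Gourru, and S.~S. Ravi.
The cluster description problem: complexity results, formulations and approximations.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{DR}
S.~Davies and S.~Russell.
NP-completeness of searches for smallest possible feature sets.
In \emph{AAAI Fall Symposium on Relevance}, 1994.

\bibitem{Haussler}
D.~Haussler.
Quantifying inductive bias: AI learning algorithms and Valiant's learning framework.
\emph{Artificial Intelligence}, 36(2):177--221, 1988.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{Laber}
E.~S. Laber.
The computational complexity of some explainable clustering problems.
arXiv:2208.09643, 2022.

\bibitem{LDGW}
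C.~Lawless, S.~Dash, O.~G\"unl\"uk, and D.~Wei.
Interpretable and fair Boolean rule sets via column generation.
arXiv:2111.08466.

\bibitem{LG}
C.~Lawless and O.~G\"unl\"uk.
Cluster explanation via polyhedral descriptions.
arXiv:2210.08798, 2022. Conference version in \emph{International Conference on Machine Learning}, PMLR 202:18652--18666, 2023.

\bibitem{SA}
D.~Stein and B.~Andres.
Inapproximability of a pair of forms defining a partial Boolean function.
arXiv:2102.04703, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Illustrative Example on Describing Both Clusters}\label{app:example}

Let one cluster be the origin and let the other be the edges of a triangle: $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. The origin is described by $x_1,x_2\le\frac12$. The triangle has no error-free axis-parallel description. Indeed, each feature vanishes on one of its points, so any axis-parallel half-space containing all three also contains the origin. The same happens to the variable and clause points of \cite{LG} whenever the formula has at least two variables, whether or not it is satisfiable.

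Now replace the origin by a second triangle on new features $x_4,x_5,x_6$. The conditions $x_1,x_2\le\frac12$ describe the new triangle, and by symmetry $x_4,x_5\le\frac12$ describe the old one. Both polyhedra contain the origin, but it is no longer a data point.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $(G,t)$ be an instance of Vertex Cover. By adding two isolated edges and raising $t$ by $2$, we may assume that every vertex is missed by some edge. Write $\tau=\tau(G)$ and take disjoint copies $G_1,G_2$ of $G$. The features are the vertices of $G_1\cup G_2$. Cluster $C_k$ has one point $x^e$ for each edge $e$ of $G_k$, where $x^e_v=1$ if $v\in e$ and $x^e_v=0$ otherwise. Set $\alpha=0$ and $W=\beta=1$. This takes polynomial time.

\emph{A cover gives a description.} Let $S_k$ be a minimum cover of $G_k$, and put
$$
P_1=\{x: x_v\le\tfrac12 \text{ for all } v\in S_2\},\qquad
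P_2=\{x: x_v\le\tfrac12 \text{ for all } v\in S_1\}.
$$
A point of $C_1$ vanishes on $S_2$ and has a $1$ somewhere on $S_1$, so it lies in $P_1\setminus P_2$. Symmetrically, $C_2\subseteq P_2\setminus P_1$. This description is feasible, with sparsity $2\tau$ and complexity $4\tau$.

\emph{A description gives a cover.} Take any feasible description and any edge $e$, say of $G_2$. Some half-space of $P_1$ contains $C_1$ and excludes $x^e$. It uses a single feature $v$. Some point of $C_1$ has $v$-coordinate $0$, so $x^e_v\ne0$, that is, $v\in e$. Hence the features used cover $G_1\cup G_2$, and the sparsity is at least $2\tau$. Each feature needs its own half-space of complexity $2$, so the complexity is at least $4\tau$.

Thus sparsity at most $2t$ is attainable if and only if $\tau\le t$, and the same holds for complexity at most $4t$.
\end{proof}

\paragraph{Remark (the setting of the original proof).}
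The reduction in \cite{LG} describes only one cluster and allows only the half-spaces $x_v\le\frac12$. The proof above covers this setting too. Our description uses only these half-spaces, and the two bounds, read for $P_1$ alone, give optimal sparsity $\tau$ and optimal complexity $2\tau$.

\paragraph{Remark (starting from 3-SAT).}
The proof works unchanged when edges are arbitrary nonempty sets of vertices. Given a formula in $p$ variables, take the literals as vertices, and take as edges the clauses and the $p$ pairs $\{z,\bar z\}$. This is the set system behind the instance of \cite{LG}. A cover of size at most $p$ is exactly a choice of one literal per variable that meets every clause, so $\tau\le p$ if and only if the formula is satisfiable.

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Let $(G,t)$ be an instance of Vertex Cover. By adding $\beta+1$ isolated edges and raising $t$ by $\beta+1$, we may assume $\tau=\tau(G)>\beta$. Form $K$ clusters from disjoint copies $G_1,\dots,G_K$ as before, and repeat every point $\alpha+1$ times, so that a feasible description makes no errors. With $s=(K-1)\tau$, we claim that the optimal sparsity is $K\tau$ and the optimal complexity is $K(s+\lceil s/\beta\rceil)$. Both expressions are strictly increasing in $\tau$, so substituting $t$ for $\tau$ gives the bounds for the two reductions.

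For the upper bounds, fix a minimum cover $S_j$ of each $G_j$. For each $k$, split $\bigcup_{j\ne k}S_j$ into $\lceil s/\beta\rceil$ blocks $B$ of size at most $\beta$, and define $P_k$ by the inequalities $\sum_{v\in B}x_v\le\frac12$. Then $P_k$ contains $C_k$ and no other data point, and the description attains both claimed values.

For the lower bounds, note that $w^Tx^e=0$ whenever $w$ vanishes on $e$. Therefore
\begin{equation}\label{eq:obs}
\text{a half-space containing exactly one of $0$ and $x^e$ uses an endpoint of $e$.}
\end{equation}
Take a feasible description. If a half-space of $P_k$ excluded the origin, then by \eqref{eq:obs} its at most $\beta$ features would cover $G_k$, contrary to $\tau>\beta$. So $0\in P_k$. Since $P_k$ excludes every point of the other clusters, \eqref{eq:obs} shows that its features cover each $G_j$ with $j\ne k$. Hence $P_k$ has at least $s$ nonzero coefficients and at least $\lceil s/\beta\rceil$ half-spaces, which gives the complexity bound. As $K\ge2$, the features of the whole description cover all $K$ copies, which gives the sparsity bound.
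\end{proof}

\paragraph{Remark (unrestricted half-spaces).}
If a half-space may use any number of features, both problems remain hard, and the origin can serve as a cluster as in \cite{Haussler,SA}. For a graph $G$ with at least one edge, take $C_1=\{0\}$, $C_2=\{x^e:e\in E(G)\}$ and $\alpha=0$. By \eqref{eq:obs}, the features of each polyhedron cover $G$, so the sparsity is at least $\tau$ and the complexity is at least $2(\tau+1)$. For a minimum cover $S$, the half-spaces $\sum_{v\in S}x_v\le\frac12$ and $\sum_{v\in S}x_v\ge\frac12$ attain both values.

\end{document}
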